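# Self-exciting frequency control for economic dispatch in a lossless grid, and rate limits for smooth local controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study how fast generators can reach the optimal economic dispatch when their only common signal is the grid frequency. We use the droop model of Mudumbai, Dasgupta and Cho, with constant load, exact measurements, no losses, and smooth strongly convex costs of bounded curvature. For all smooth, time-invariant, finite-dimensional controllers, we prove that the dispatch error cannot decay exponentially along a trajectory converging to an optimal equilibrium, outside null sets of loads and initial states. If two identical generators run the same controller, with one integrator and otherwise stable modes, then almost every such trajectory oscillates with infinite frequency-error energy, and its dispatch error is not $o(t^{-1/2})$. An explicit four-state controller attains this rate. It makes every suboptimal equilibrium exponentially unstable, keeps the optimum Lyapunov stable, and gives error $O(t^{-1/2})$ from almost every initial state. We also show that, for identical generators, exactness in this class is necessarily sensitive to losses.**

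## I. Introduction

Mudumbai, Dasgupta and Cho [1] proposed a dispatch algorithm in which each generator uses only its own cost function and the frequency deviation. This paper bounds what smooth algorithms with the same information can achieve at constant load, and constructs one that meets the bound for its class.

### A. Motivation

Two features of [1] are especially appealing. The power imbalance vanishes exponentially, and balanced allocations with unequal marginal costs are said to be unstable (properties (A) and (C) of [1]). Together they suggest a grid that settles quickly, but only at the optimum.

The second feature does not hold in the sense of Lyapunov. As Section II shows, those allocations are stable, and continued progress requires continued load variation. It is not obvious that any algorithm could destabilize them selectively. At a balanced allocation, each generator sees exactly what it would see at the optimum for some other load. We ask whether the instability envisaged in [1] can nevertheless be realized, and what it costs in speed.

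### B. Earlier Work

Decentralized integrators restore the frequency, but their final allocation depends on the initial state [2], [3]. They give optimal or nearly optimal dispatch when the generators start from a common price [4]–[6]. Leaky integrators forget their initial state, at the cost of a permanent frequency error [3]. Integrators are also known to fail under measurement bias [7]. These results concern particular controllers, whereas our lower bounds cover nonlinear controllers of any order.

Several of our ideas have precedents. Injected oscillations have been used in place of communication links in microgrids [8]. The oscillation used here is excited by suboptimality itself and dies out with it. The zero eigenvalue behind our lower bound is a decentralized fixed mode in the sense of Wang and Davison [9]. There is also a close analogy with driftless systems, which smooth periodic feedback stabilizes [10], but not exponentially [11]. A zero eigenvalue alone does not prevent individual trajectories, or selected outputs, from converging exponentially. We exclude this almost everywhere by a volume argument.

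### C. Contributions

In the lossless, constant-load model of Section II, we prove the following.

(A) For smooth, time-invariant, finite-dimensional local controllers, convergence to an optimal equilibrium with exponentially decaying dispatch error occurs only on null sets of loads or initial states (Theorem 4.1).

(B) Suppose two identical generators run the same such controller, with one integrator and otherwise stable modes. Then almost every trajectory converging to an optimal equilibrium oscillates forever, and its squared error accumulates at least logarithmically (Theorem 4.2).

(C) An explicit controller of this class destabilizes exactly the suboptimal equilibria and matches the bound in (B). It needs no clock, leader, common initialization, or knowledge of the number of generators (Theorems 5.1 and 5.2).

Section III presents the algorithm, Section IV the lower bounds, and Section V the analysis of the algorithm. Section VI treats losses.

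## II. Problem Description

There are $N\ge2$ generators with set-points $\mathbf R=(R_1,\dots,R_N)$ and droop coefficients $\beta_i>0$. They supply a constant load $P$. With $\beta=\sum_i\beta_i$, the model of [1] is

$$\Delta P=P-\sum_iR_i,\qquad e\doteq-\Delta f=\Delta P/\beta .$$

Generator $i$ measures $e$ and produces $R_i+\beta_ie$. There are no capacity limits.

*Assumption 2.1:* Each cost $J_i:\mathbb R\to\mathbb R$ is smooth (meaning $C^\infty$), with $0<\eta_1\le J_i''\le\eta_2$.

The optimum $\mathbf R^*$ is the unique balanced allocation with equal marginal costs. Each map $P\mapsto R_i^*$ is a diffeomorphism of $\mathbb R$. We call $|\mathbf R-\mathbf R^*|$ the *dispatch error*, and set

$$I(T)\doteq\int_0^T|\mathbf R(t)-\mathbf R^*|^2dt .$$

Up to constant factors, $I(T)$ is the integral of the excess generation cost plus the squared frequency deviation.

*Definition 2.1:* A *local law* is a system

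$$\dot x_i=F_i(x_i,e),\qquad R_i=h_i(x_i),$$

on an open subset of $\mathbb R^{n_i}$, where $F_i,h_i$ are smooth and independent of $P$. An equilibrium of the closed loop is *optimal* if $\mathbf R=\mathbf R^*$ there.

*Definition 2.2:* A local law $(F,h)$ is *regular* if:

1. the solutions of $F(x,0)=0$ form a smooth curve $p(R)$, defined on an open interval, with $h(p(R))=R$;
2. $D_xF(p(R),0)$ has a simple eigenvalue at zero, and its other eigenvalues have negative real parts;
3. its left null vector $\ell$ satisfies $\ell^T\partial_eF(p(R),0)\ne0$.

Thus the small-signal model of a regular law is an integrator of nonzero gain plus a stable filter.

**Problem Statement:** Find local laws that destabilize every suboptimal equilibrium and drive almost every initial state to the optimum, and determine the best rate of convergence.

The algorithm of [1] does not solve this problem. In continuous time it reads $\dot R_i=\alpha_1\Delta P/(J_i'J_i'')$ when $\Delta P\ge0$, and $\dot R_i=\alpha_2\Delta P\,J_i'/J_i''$ otherwise, with $\alpha_1,\alpha_2>0$.

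*Proposition 2.1:* Under this algorithm, every balanced allocation with positive marginal costs is Lyapunov stable.

*Proof:* Near such an allocation the vector field is Lipschitz and vanishes on $\Delta P=0$, so $\Delta P$ keeps its sign. Every $\dot R_i$ has that sign. Hence

$$\sum_i|R_i(t)-R_i(0)|=|\Delta P(t)-\Delta P(0)|\le|\Delta P(0)| .\qquad\blacksquare$$

Below, $c$ and $C$ denote positive constants whose values may change from line to line. Derivatives of norms are upper right derivatives.

## III. A Self-Exciting Dispatch Algorithm

Generator $i$ keeps a base point $y_i\in\mathbb R$ and a filter state $z_i\in\mathbb R^3$. All generators share a scale $\Lambda\ge\eta_2\max_i\beta_i$ and a sufficiently small absolute constant $\varepsilon>0$. Define

$$\theta_i=\Theta_i(y_i)\doteq\varepsilon\tanh\big(J_i'(y_i)/\Lambda\big),$$

so that $|\theta_i|<\varepsilon$ and $0<\beta_i\Theta_i'\le\varepsilon$. Let

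$$A=\begin{bmatrix}-1&0&0\\1&-1&0\\0&1&-1\end{bmatrix},\quad b=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad k_0=\begin{bmatrix}2\\-2\\0\end{bmatrix},\quad k_1=\begin{bmatrix}1\\-1\\2\end{bmatrix},\quad k_2=\begin{bmatrix}0\\0\\1\end{bmatrix},$$

and $\psi(z)=2-\tanh(k_1^Tz)$. The algorithm is

$$\begin{aligned}
u_i&=(k_0-\theta_ik_1-\theta_i^2k_2)^Tz_i, & R_i&=y_i-\beta_iu_i,\\
\dot z_i&=Az_i+be-|z_i|^2z_i, & \dot y_i&=\beta_i\,\psi(z_i)\,(e-u_i).
\end{aligned}\tag{III.1}$$

This law is regular. Since $z^TAz\le-|z|^2/4$, its zero-input equilibria are the points with $z_i=0$. The eigenvalues there are $0,-1,-1,-1$. Normalizing the $y_i$-component of $\ell$ to one gives $\ell^T\partial_eF=2\beta_i(1+\theta_i)^2\ne0$.

To explain the design, let bars denote averages with weights $\pi_i=\beta_i/\beta$, and put

$$d=\frac{P-\sum_iy_i}{\beta},\qquad V=\overline{\theta^2}-\bar\theta^{\,2},\qquad\sigma=1+\bar\theta .$$

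Then $e=d+\bar u$, so the droop response averages the signals $u_i$. The filters have a common input, and we shall see that they synchronize while $d$ decays. Their common linear dynamics is then

$$M=A+b\,(k_0-\bar\theta k_1-\overline{\theta^2}k_2)^T,$$

and direct expansion gives

$$\det(sI-M)=(s+\sigma)(s^2+\sigma)+V.\tag{III.2}$$

For small $\varepsilon$, the roots are $-\nu$ near $-1$ and a conjugate pair $\mu,\mu^\dagger$ near $\pm j$. Substituting $s=-\nu$ gives $\nu-\sigma=V/(\nu^2+\sigma)$. The roots sum to $-\sigma$, so

$$2\operatorname{Re}\mu=\frac{V}{\nu^2+\sigma}\in\Big[\frac V3,\frac{2V}3\Big].\tag{III.3}$$

*The grid thus has a growing oscillation precisely when the marginal costs differ.* The factor $\psi$ rectifies this oscillation into a transfer of power from expensive generators to cheap ones.

## IV. Limits on the Rate of Convergence

Part (a) of the next lemma is a standard consequence of the center-stable manifold theorem [12]. We obtain it together with part (b), which is our main tool.

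*Lemma 4.1:* Let $f$ be a smooth vector field and $g$ a smooth function on an open subset of $\mathbb R^n$. Let $\mathcal E$ be the set of equilibria $p$ such that $Dg(p)$ does not vanish on $\ker Df(p)$. For almost every initial state, if $x(t)\to p\in\mathcal E$, then:

(a) $Df(p)$ has no eigenvalue with positive real part;

(b) for some $C$,
$$\limsup_{t\to\infty}\,|g(x(t))|\exp\Big(C\int_0^t|x(\tau)-p|\,d\tau\Big)>0 .$$
In particular, $g(x(t))$ does not decay exponentially.

*Proof: Step 1 (localization).* Let $\mathcal E_m$ consist of the points of $\mathcal E$ with exactly $m$ eigenvalues of nonnegative real part, counted with multiplicity. Fix $q\in\mathcal E_m$. We find a closed ball $\mathcal B$ about $q$ such that the claim holds for trajectories that stay in $\mathcal B$ and converge to a point of $\mathcal E_m$. This suffices. The interiors of countably many such balls cover $\mathcal E_m$, each relevant trajectory stays in one of them after some integer time, and the flow maps preserve null sets.

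Choose linear coordinates $(v,w)\in\mathbb R^m\times\mathbb R^{n-m}$ and $a>0$ such that $Df(q)=\operatorname{diag}(A_1,A_2)$, with

$$v^TA_1v\ge-a|v|^2,\qquad w^TA_2w\le-3a|w|^2 .$$

The kernel lies in the $v$-space, so after a rotation $\partial g/\partial v_1(q)\ne0$. Choose $c_1,\kappa>0$ and $\mathcal B$ so that $|\partial g/\partial v_1|\ge2c_1$ and $\kappa|\partial g/\partial w|\le c_1$ on $\mathcal B$.

Tangent vectors, and differences of trajectories in $\mathcal B$, obey linear equations with matrices close to $Df(q)$. After shrinking $\mathcal B$, the quantity $|\delta w|^2-\kappa^2|\delta v|^2$ strictly decreases at each nonzero vector where it vanishes. So the cone $|\delta w|\le\kappa|\delta v|$ is forward invariant.

*Step 2 (an upper bound on volume).* Fix $w_0$. Let $\mathcal S$ be the compact set of $v_0$ for which the trajectory from $(v_0,w_0)$ stays in $\mathcal B$. By cone invariance, $v_0\mapsto v(t)$ is injective on $\mathcal S$, and the points $x(t)$ form a $\kappa$-Lipschitz graph over its image.

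Two points of this graph with $\delta v$ parallel to the $v_1$-axis satisfy $|\delta g|\ge c_1|\delta v|$. The part of the graph where $|g|\le\delta$ therefore has $v$-measure at most $C\delta$, uniformly in $t$. Hence $|g|^{-1/2}$ has uniformly bounded integral over the graph. With $j_t=|\det(\partial v(t)/\partial v_0)|$, a change of variables gives

$$\int_{\mathcal S}j_t\,|g(x(t))|^{-1/2}dv_0\le C .$$

By Fatou's lemma and Fubini's theorem, almost every trajectory staying in $\mathcal B$ satisfies

$$\liminf_{t\to\infty}j_t\,|g(x(t))|^{-1/2}<\infty.\tag{IV.1}$$

*Step 3 (a lower bound on volume).* Suppose also that $x(t)\to p\in\mathcal E_m$. Write $f_{vw}$ for the $w$-derivative of the $v$-component of $f$, and similarly for the other blocks. The linearized flow carries the $v$-space to the graph of a matrix $X(t)$ of operator norm at most $\kappa$, where

$$\dot X=f_{wv}+f_{ww}X-Xf_{vv}-Xf_{vw}X,\qquad \frac{d}{dt}\log j_t=\operatorname{tr}(f_{vv}+f_{vw}X).$$

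If $\mathcal B$ is small, the $n-m$ eigenvalues of $Df(p)$ near those of $A_2$ have negative real parts. Since $p\in\mathcal E_m$, the other $m$ have nonnegative real parts. Let $\chi\ge0$ be their sum. Their invariant subspace is the graph of a small matrix $X_p$. When the coefficients above are frozen at $p$, the matrix $X_p$ is stationary and the trace equals $\chi$.

Subtracting the two Riccati equations gives, in the Frobenius norm and for small $\mathcal B$,

$$\frac d{dt}\|X-X_p\|\le-a\|X-X_p\|+C|x(t)-p| .$$

Integration yields $\log j_t\ge\chi t-C-C\int_0^t|x-p|$. By (IV.1), along a sequence $t\to\infty$,

$$|g(x(t))|\ge c\exp\Big(2\chi t-2C\int_0^t|x-p|\Big).$$

The integral is $o(t)$ and $g$ is bounded on $\mathcal B$. Thus $\chi=0$, and both claims follow. ∎

*Theorem 4.1:* Fix any local laws. For almost every load and almost every initial state, if the state $x(t)$ converges to an optimal equilibrium $p$, then for some $C$,

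$$\limsup_{t\to\infty}\,|\mathbf R(t)-\mathbf R^*|\exp\Big(C\int_0^t|x-p|\Big)>0 .$$

Consequently the dispatch error does not decay exponentially, and $\int_0^\infty|x-p|=\infty$.

*Proof:* The critical values of a $C^\infty$ real function on an open subset of Euclidean space form a null set (Sard's theorem [13]). Let $Z_i$ be the set of critical values of

$$(x_i,\lambda)\mapsto h_i(x_i)-\lambda^TF_i(x_i,0),\qquad\lambda\in\mathbb R^{n_i}.$$

Suppose $F_i(p_i,0)=0$ and $Dh_i(p_i)$ vanishes on $\ker D_xF_i(p_i,0)$. Then $Dh_i=\lambda^TD_xF_i$ at $p_i$ for some $\lambda$. So $(p_i,\lambda)$ is a critical point and $h_i(p_i)\in Z_i$.

Discard the null set of loads with $R_1^*\in Z_1$ or $R_2^*\in Z_2$. At any optimal equilibrium for a remaining load, there are $v_i\in\ker D_xF_i$ with $Dh_1v_1=1$ and $Dh_2v_2=-1$. The vector $(v_1,v_2,0,\dots,0)$ leaves $e$ unchanged to first order, so it is a null vector of the closed-loop Jacobian. Lemma 4.1 now applies with $g=R_1-R_1^*$. ∎

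Some loads must be excluded, since a law could simply store the optimum for one load. For regular laws, a stronger bound holds at every load.

*Theorem 4.2:* Suppose generators 1 and 2 have the same cost and run the same regular law, while the others run any local laws. For almost every initial state whose trajectory converges to an optimal equilibrium, there are $c,C>0$ such that, for all large $t$,

$$|R_1(t)-R_2(t)|\ge c\exp\Big(-C\int_0^t\Delta P^2\Big).\tag{IV.2}$$

Along these trajectories:

(a) $\int_0^\infty\Delta P^2=\infty$;

(b) $\Delta P$ changes sign infinitely often;

(c) $\liminf_{T\to\infty}I(T)/\log T>0$, so the dispatch error is not $o(t^{-1/2})$.

*Proof:* Since $R_1^*=R_2^*$, both local states converge to $p(R_1^*)$. Near this point write $x=p(R)+B(R)w$, where the columns of $B(R)$ are a smooth basis of the stable subspace of $D_xF(p(R),0)$.

The vector $\ell$ annihilates that subspace. Hence, to first order in $(w,e)$, the coordinate $R$ moves with velocity $e\,\ell^T\partial_eF/\ell^Tp'(R)$. This gain is nonzero, so we may reparametrize $R$ by a coordinate $s$ in which

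$$\dot s=e+Q(s,w,e),\qquad\dot w=G(s,w,e).$$

Here $Q$ and $\partial_sQ$ are $O(|w|^2+e^2)$, while $\partial_wQ$ and $\partial_sG$ are $O(|w|+|e|)$. Also $G(s,0,0)=0$. Choose the norm so that $w^T(\partial_wG)w\le-3a|w|^2$ at the limit point, with $a>0$.

Put $\rho=|e|+|w_1|+|w_2|$, which tends to zero. For large $t$ we have $\frac d{dt}|w_i|\le-2a|w_i|+C|e|$. Integrating from a late time,

$$\int^t\rho^2\le C+C\int^te^2.\tag{IV.3}$$

Both generators receive the same $e$. Their differences $\delta s=s_1-s_2$ and $\delta w=w_1-w_2$ therefore satisfy

$$|\dot{\delta s}|\le C\rho^2|\delta s|+C\rho|\delta w|,\qquad\frac d{dt}|\delta w|\le-2a|\delta w|+C\rho|\delta s| .$$

As $\partial_sh\ne0$, we can fix $\kappa>0$ such that $|\delta w|\le\kappa|\delta s|$ implies $|R_1-R_2|\ge c|\delta s|$ near the limit.

If $|\delta w|\ge\kappa|\delta s|$ for all large $t$, then $\delta w$, $\delta s$ and $R_1-R_2$ decay exponentially. This happens only on a null set, by Lemma 4.1 with $g=R_1-R_2$ and the null vector $(p',-p',0,\dots,0)$.

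Otherwise $q=|\delta w|/|\delta s|$ is below $\kappa$ at arbitrarily late times. For large $t$ and $q\le\kappa$,

$$\dot q\le-aq+C\rho,\qquad\frac d{dt}\log|\delta s|\ge-C(\rho^2+q^2).$$

Thus $q$ eventually stays below $\kappa$, and $\int^tq^2\le C+C\int^t\rho^2$. Together with (IV.3), this proves (IV.2).

Since $R_1-R_2\to0$, (a) follows. The equation for $s_1$ and (IV.3) give $|\int^te|\le C+C\int^te^2$. If $e$ eventually kept one sign, then $e\to0$ would force $\int^\infty|e|<\infty$, contradicting (a). This proves (b).

Finally, $\Delta P^2\le N|\mathbf R-\mathbf R^*|^2$, so (IV.2) gives $\dot I\ge c\exp(-CI)$. Hence $\exp(CI(T))$ grows at least linearly, which proves (c). ∎

**Remark.** Regularity cannot be dropped from Theorem 4.2, and Theorem 4.1 is sharp among power laws for the state error. Both facts follow from the familiar device of vanishing regularization.

Take $N=2$, $\beta=1$, $J_i=R_i^2/2$, and the laws $\dot R_i=e-2v_iR_i$, $\dot v_i=-v_i^2$. If $v_i(0)>0$, then $v_i=1/t+O(t^{-2})$. The inequality

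$$\frac d{dt}|\mathbf R-\mathbf R^*|^2\le2\sum_iv_i\big[(R_i^*)^2-(R_i-R_i^*)^2\big]$$

shows that $\mathbf R$ is bounded. Then $\dot e=-2e+O(1/t)$, and $\delta=R_1-R_2$ obeys $\dot\delta=-2\delta/t+O(t^{-2})$. So the whole state converges as $O(1/t)$. The extra slow state $v_i$ acts as a clock.

## V. Properties of the Self-Exciting Algorithm

Throughout this section all generators run (III.1), and $\varepsilon$ is below an absolute constant.

Put $z=z_1$ and $\delta_0=|d(0)|+\max_{i,j}|z_i(0)-z_j(0)|$. The symbol $r$ stands for any term bounded in norm by $\Gamma\delta_0\exp(-t/4)$. The constant $\Gamma$ may depend on the grid, and is uniform on bounded sets of initial states.

*Lemma 5.1:* Solutions exist for all $t\ge0$ and the $z_i$ are bounded. Moreover $z_i-z=r$, $d=r$, and

$$\dot z=Mz-|z|^2z+r,\tag{V.1}$$

$$\dot y_i=\beta_i\psi(z)\big[(\theta_i-\bar\theta)k_1+(\theta_i^2-\overline{\theta^2})k_2\big]^Tz+r.\tag{V.2}$$

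There is an absolute constant $C_1$ such that eventually

$$|z|^2\le C_1\varepsilon.\tag{V.3}$$

*Proof:* The map $z\mapsto|z|^2z$ is monotone and $z^TAz\le-|z|^2/4$. Hence $|z_i-z_j|\le\delta_0\exp(-t/4)$. Using $e=d+\bar u$,

$$\dot d=-\Big(\sum_i\pi_i\psi(z_i)\Big)d-\sum_i\pi_i\big(\psi(z_i)-\psi(z)\big)(\bar u-u_i).$$

With $Z=\max_i|z_i|$, it follows that

$$\frac d{dt}|d|\le-|d|+C\delta_0Z\exp(-t/4),\qquad\dot Z\le|d|+CZ-Z^3 .$$

Thus $2|d|+Z$ decreases whenever it is large, and so it is bounded. The first inequality then gives $d=r$. The $\dot y_i$ are bounded, so solutions are global. Substitution in (III.1) gives (V.1) and (V.2).

Let $M_0=A+bk_0^T$, so that $M=M_0+O(\varepsilon)$. The eigenvalues of $M_0$ are $-1,\pm j$. Hence some $\Pi>0$ satisfies $\Pi M_0+M_0^T\Pi\le0$. For $E=z^T\Pi z$ we get $\dot E\le(C\varepsilon-cE)E+r$ with absolute $c,C$, which proves (V.3). ∎

We next construct a Lyapunov function. Let $\theta^*$ be the common value of the $\Theta_i(R_i^*)$, and define

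$$W=\frac1\beta\sum_i\int_{R_i^*}^{y_i}\big(\Theta_i(y)-\theta^*\big)dy .$$

The $\Theta_i$ are strictly increasing, so $W$ is positive definite about $\mathbf R^*$ and has compact sublevel sets. From $\beta_i\Theta_i'\le\varepsilon$,

$$V\le\sum_i\pi_i(\theta_i-\theta^*)^2\le2\varepsilon W.\tag{V.4}$$

We also need modal coordinates. Let $\zeta\in\mathbb C$ and $\xi\in\mathbb R$ be the products of $z$ with left eigenvectors of $M$ for $\mu$ and $-\nu$. We choose these eigenvectors to depend smoothly on $M$ near $M_0$. Then $H=|\zeta|^2+\xi^2$ is comparable to $|z|^2$.

*Lemma 5.2:* There is a function $U(\mathbf y,z)$ such that, whenever (V.3) holds,

$$W/2\le U\le2W,\qquad\dot U\le-c_0V|z|^2+r,\tag{V.5}$$

$$\begin{aligned}\dot\zeta&=(\mu-|z|^2)\zeta+O(\varepsilon\sqrt V|z|^2)+r,\\ \dot\xi&=-(\nu+|z|^2)\xi+O(\varepsilon\sqrt V|z|^2)+r,\end{aligned}\tag{V.6}$$

$$\dot H\le(V-|z|^2)H+r.\tag{V.7}$$

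Here $c_0>0$ and the implied constants are absolute.

*Proof:* Variances and covariances are taken with the weights $\pi_i$. Since $|\theta_i^2-\theta_j^2|\le2\varepsilon|\theta_i-\theta_j|$, we have $\operatorname{Var}(\theta^2)\le4\varepsilon^2V$. Hence $K=\operatorname{Cov}(\theta,\theta^2)$ satisfies $|K|\le2\varepsilon V$. By (V.2),

$$\Big(\sum_i\pi_i\dot\theta_i^2\Big)^{1/2}\le C\varepsilon\sqrt V|z|+r .$$

The Cauchy–Schwarz inequality then gives

$$|\dot V|+|\dot K|\le C\varepsilon V|z|+r,\qquad\|\dot M\|\le C\varepsilon\sqrt V|z|+r.\tag{V.8}$$

Put $\omega=Vk_1+Kk_2$. From (V.2) and (V.3),

$$\dot W=\psi(z)\,\omega^Tz+r=2\omega^Tz-V(k_1^Tz)^2+O(\varepsilon V|z|^2)+r.\tag{V.9}$$

The first term on the right is nearly a derivative. Indeed, (V.1) and (V.8) give

$$\frac d{dt}\big(\omega^TM^{-1}z\big)=\omega^Tz+O(\sqrt\varepsilon\,V|z|^2)+r.\tag{V.10}$$

The second term can be made definite. The eigenvector of $M_0$ for the eigenvalue $s$ is $((s+1)^2,s+1,1)^T$. Its product with $k_1$ is $s^2+s+2$, which is nonzero at $s=-1,\pm j$. So $(M_0,k_1^T)$ is observable, and $M_0-lk_1^T$ is Hurwitz for some $l\ne0$. Let $S_0>0$ solve the Lyapunov equation of this matrix with right side $-2I$. Then

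$$M_0^TS_0+S_0M_0\le-I+|S_0l|^2k_1k_1^T .$$

Set $S=S_0/|S_0l|^2$ and $2c_0=|S_0l|^{-2}$. By (V.1), (V.3) and (V.8),

$$\frac d{dt}\big(Vz^TSz\big)\le V(k_1^Tz)^2-2c_0V|z|^2+C\varepsilon V|z|^2+r.\tag{V.11}$$

Now define

$$U=W-2\omega^TM^{-1}z+Vz^TSz .$$

For small $\varepsilon$, (V.9)–(V.11) give the bound on $\dot U$. Also $|U-W|\le CV|z|\le W/2$, by (V.4).

Equation (V.6) follows from (V.1) and the bound on $\dot M$. Together with (III.3), it gives

$$\dot H\le\big(\tfrac23V-2|z|^2+C\varepsilon\sqrt V|z|\big)H+r,$$

which implies (V.7). ∎

*Theorem 5.1:* The equilibria of the closed loop are exactly the states with all $z_i=0$ and $\sum_iy_i=P$. At every suboptimal equilibrium, the Jacobian has an eigenvalue with real part at least $V/6>0$. The optimal equilibrium is Lyapunov stable.

*Proof:* The listed states are equilibria. Conversely, at an equilibrium Lemma 5.1 forces $z_i=z$, $d=0$ and $Mz=|z|^2z$. The polynomial (III.2) has positive coefficients, hence no nonnegative root. So $z=0$.

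The linearized system leaves the subspace $z_1=\dots=z_N$, $d=0$ invariant, and $\dot z=Mz$ on it. Therefore $\mu$ is an eigenvalue of the Jacobian. At a suboptimal equilibrium $V>0$, and (III.3) applies.

Now start within distance $\delta$ of the optimal equilibrium, so that $|r|\le C\delta\exp(-t/4)$. As long as (V.3) holds, (V.5) gives $W\le C\delta$, and hence $V\le C\delta$. Then (V.7) gives $\dot H\le C\delta-cH^2$, so $H\le C\sqrt\delta$. For small $\delta$, condition (V.3) can therefore never fail. The bounds on $W$, $H$ and $z_i-z$ prove stability. ∎

*Theorem 5.2:* For every load, every trajectory converges to an equilibrium. For almost every initial state the limit is optimal, and

$$|\mathbf R(t)-\mathbf R^*|+|\Delta P(t)|=O(t^{-1/2}),\qquad I(T)=O(\log T).$$

The implied constants may depend on the initial state.

*Proof:* We consider only times late enough for (V.3) to hold.

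*Step 1 (descent).* Let $\tilde U=U+B\exp(-t/4)$. By (V.5), a large enough $B>0$ gives

$$\dot{\tilde U}\le-c_0V|z|^2-\exp(-t/4).$$

So $W$ is bounded and $\mathbf y$ stays in a compact box containing $\mathbf R^*$. On this box the $\Theta_i'$ are bounded below, and $W$ is comparable to $|\mathbf y-\mathbf R^*|^2$.

If $\theta^*$ lies between the smallest and largest $\theta_i$, then $|\mathbf y-\mathbf R^*|\le C\sqrt V$. Otherwise all $y_i-R_i^*$ have the same sign, and $\sum_i|y_i-R_i^*|=\beta|d|$. In either case $W\le C(V+d^2)$. Therefore

$$\tilde U\le C\big(V+\exp(-t/4)\big),\qquad\dot{\tilde U}\le-c|z|^2\tilde U.\tag{V.12}$$

*Step 2 (the oscillation persists).* Let $\phi(t)=\exp(-t/12)$, and consider the condition

$$|\zeta|\ge\max(|\xi|,\phi).\tag{V.13}$$

While it holds, $|z|\le C|\zeta|$ with $C$ absolute, and $|r|/|\zeta|=O(\phi^2)$. For small $\varepsilon$ and large $t$, (V.6) then gives $\frac d{dt}\log|\zeta|>-1/12$. Where also $|\xi|=|\zeta|$, it gives $\frac d{dt}\log|\xi|<-1/4$. So once (V.13) holds at a late time, it holds forever.

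Suppose it fails at all late times. Then $|z|\le C(|\xi|+\phi)$, and (V.6) gives $\frac d{dt}|\xi|\le-|\xi|/2+C\phi$. Hence $z$ and $\dot{\mathbf y}$ are $O(\phi)$, and the state converges exponentially to an equilibrium.

Apply Lemma 4.1 with $g=R_1-R_1^*$. Every equilibrium belongs to $\mathcal E$, because raising $y_1$ and lowering $y_2$ equally preserves equilibrium. By part (a) and Theorem 5.1, suboptimal limits occur only on a null set. By part (b), so does exponential convergence to the optimum. Thus (V.13) eventually holds for almost every initial state.

*Step 3 (the rate).* Suppose (V.13) holds from some time on. Using (V.6), (III.3), (V.12) and $\phi^2\le|\zeta|^2$,

$$\frac d{dt}\log|\zeta|^2\ge\frac V4-C|\zeta|^2\ge c\tilde U-C|\zeta|^2 .$$

Since $\tilde U$ decreases, the ratio $q=\tilde U/|\zeta|^2$ satisfies

$$\frac d{dt}\log q\le|\zeta|^2(C-cq).$$

So $q$ is bounded, and $|z|^2\ge c\tilde U$. Now (V.12) gives $\dot{\tilde U}\le-c\tilde U^2$. Hence $\tilde U$, $V$ and $|\mathbf y-\mathbf R^*|^2$ are all $O(1/t)$.

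Finally, (V.7) becomes $\dot H\le(C/t)H-cH^2+r$. For large $B'$, the function $B'/t$ is a supersolution, so $H=O(1/t)$. As $R_i=y_i+O(|z_i|)$, the theorem follows. ∎

*Corollary 5.1:* Suppose two generators have the same cost and droop coefficient. Under (III.1), $I(T)=\Theta(\log T)$ for almost every initial state. No local laws that give these two generators a common regular law can converge to an optimal equilibrium with $I(T)=o(\log T)$ on a set of positive measure.

*Proof:* Combine Theorems 4.2 and 5.2. ∎

## VI. Lossy Performance

The obstruction in Theorem 4.1 survives losses. Let a smooth loss $L(\mathbf R)$ be added to $\Delta P$, with $\gamma_i=\partial L/\partial R_i<1$. In the proof, choose instead $Dh_1v_1=1-\gamma_2$ and $Dh_2v_2=-(1-\gamma_1)$. The conclusion then holds for every balanced target allocation whose first two coordinates avoid $Z_1$ and $Z_2$.

Our construction, in contrast, depends on the exact identity $e=d+\bar u$, which losses destroy. No regular law escapes this sensitivity, even when the losses leave equal marginal costs optimal.

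*Theorem 6.1:* Let $N\ge2$ identical generators run the same regular law, and let $L=\gamma\sum_iR_i$. Fix an operating point $R_0$ of the law and take $P=N(1-\gamma)R_0$, so that the optimum is $R_i=R_0$. For all but finitely many $\gamma\in[0,1)$, the initial states converging to the optimal equilibrium form a null set.

*Proof:* Let $A_0=D_xF$, $b_0=\partial_eF$ and $h_0=Dh$, evaluated at $(p(R_0),0)$. The closed-loop Jacobian splits into $N-1$ copies of $A_0$ and the common-mode block $A_0-kb_0h_0$, where $k=N(1-\gamma)/\beta$. This block has characteristic polynomial

$$\det(sI-A_0)\big(1+kG(s)\big),\qquad G(s)=h_0(sI-A_0)^{-1}b_0 .$$

By regularity, $G$ has a simple pole at zero with nonzero residue, so the polynomial does not vanish at zero. A root $j\omega\ne0$ requires $G(j\omega)=G(-j\omega)=-1/k$. The rational function $G(s)-G(-s)$ has a pole at zero, so it has finitely many zeros. Imaginary roots therefore occur for only finitely many $\gamma$.

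Take any other $\gamma$, and apply Lemma 4.1 with $g=R_1-R_2$ and the null vector $(p',-p',0,\dots,0)$. If the common-mode block has an eigenvalue with positive real part, part (a) gives the claim.

Otherwise the Jacobian has $N-1$ zero eigenvalues, and all the others are stable. The equilibria $x_i=p(R_i)$ with $\sum_iR_i=NR_0$ form a manifold of dimension $N-1$. In coordinates $(v,w)$ in which this manifold is $w=0$, a trajectory converging to the optimum obeys $\dot w=(B+o(1))w$ and $\dot v=O(|w|)$, with $B$ Hurwitz. It therefore converges exponentially, and part (b) gives the claim. ∎

## VII. Conclusion

The selective instability envisaged in [1] can be realized in the lossless model of that paper, with four states per generator. For smooth time-invariant controllers it cannot be combined with exponential convergence to an optimal equilibrium, except on null sets. Among regular laws, on grids containing two identical generators, an oscillation of infinite energy is necessary and the best rate is $t^{-1/2}$.

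The algorithm (III.1) shows that this rate is attainable, but it is not a design for deployment. Its analysis excludes noise, inertia and capacity limits, we have not computed the admissible size of $\varepsilon$, and Theorem 6.1 shows that its exactness is fragile. Our lower bounds do not cover nonsmooth, discrete-time or time-varying laws, or laws whose internal states never settle. It also remains open whether the $t^{-1/2}$ bound holds when no two generators run the same regular law.

## References

[1] R. Mudumbai, S. Dasgupta, and B. B. Cho, "Distributed control for optimal economic dispatch of a network of heterogeneous power generators," *IEEE Trans. Power Systems*, vol. 27, 2012.

[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conference*, 2015, pp. 2359–2364.

[3] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," *IEEE Trans. Automatic Control*, vol. 64, 2019.

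[4] Z. Miao and L. Fan, "Achieving economic operation and secondary frequency regulation simultaneously through feedback control," arXiv:1504.03524, 2015.

[5] J. Zhang and E. Modiano, "Joint frequency regulation and economic dispatch using limited communication," arXiv:1805.10516, 2018.

[6] X. Liu and V. Dvorkin, "Online electricity pricing from frequency measurements," arXiv:2604.09931, 2026.

[7] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," *Automatica*, vol. 79, 2017.

[8] B. Liu, T. Wu, Z. Liu, and J. Liu, "A small-AC-signal injection-based decentralized secondary frequency control for droop-controlled islanded microgrids," *IEEE Trans. Power Electronics*, vol. 35, 2020.

[9] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Automatic Control*, vol. 18, 1973.

[10] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Mathematics of Control, Signals, and Systems*, vol. 5, 1992.

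[11] R. T. M'Closkey and R. M. Murray, "Exponential stabilization of driftless nonlinear control systems using homogeneous feedback," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[12] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[13] A. Sard, "The measure of the critical values of differentiable maps," *Bull. Amer. Math. Soc.*, vol. 48, 1942.
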